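\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\nmsq}[1]{\|#1\|_2^2}
\newcommand{\Ik}{\mathcal{I}_k}
\newcommand{\Range}{\operatorname{Range}}

\begin{document}

\title[A short convergence proof for GMIRK]{On a short convergence proof for the greedy multi-step inertial randomized Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy multi-step inertial randomized Kaczmarz (GMIRK) method of Su, Han, Zeng, and Xie solves consistent linear systems at a linear rate that holds for every outcome of its random choices. In this paper, we give a simpler proof of their theorem, with the same hypotheses and convergence factors. The proof writes the error at the extrapolated point as an orthogonal sum in two ways, and cancels one term in the row selection rule. It needs no averaging of residuals, no expansion in the inertial parameter, and no reformulation of the iteration as a projection onto two hyperplanes. For completeness, we also verify that the method is well defined.
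\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$ be such that the linear system
\begin{equation}\label{system}
Ax=b
\end{equation}
has a solution. The Kaczmarz method \cite{K} approaches a solution by projecting the current point onto the hyperplane of one equation at a time. Strohmer and Vershynin \cite{SV} obtained a linear rate in expectation by drawing the equations at random. Bai and Wu \cite{BW} improved the rate with a greedy criterion, which admits only equations with a large residual. Su, Han, Zeng, and Xie \cite{GRK} then observed that the bound for this criterion is \emph{deterministic}, that is, valid along every run.

Successive projections make little progress when the hyperplanes are nearly parallel, and several methods use two rows per iteration for this reason. They include the two-subspace method of Needell and Ward \cite{NW}, the oblique projection method of Li et al.\ \cite{LWBL} with its greedy versions due to Wang et al.\ \cite{WLBL}, and the multi-step inertial method of He, Wang, and Dong \cite{HWD}. In \cite{GMIRK}, Su, Han, Zeng, and Xie equipped the last of these with a sharpened greedy criterion. Their main result \cite[Theorem 2.4]{GMIRK} is a deterministic linear rate for the resulting \emph{greedy multi-step inertial randomized Kaczmarz} (GMIRK) method.

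In this paper, we simplify both halves of the proof of that theorem. The first half is a lower bound for the selected residual. In \cite{GMIRK}, as in \cite{WLBL}, one shows that two entries of the residual vanish, compares the largest normalized residual with a weighted average of the remaining ones, and deduces a bound for the greedy threshold. We show that the theorem needs none of these steps. The selection rule has the form $2q\ge M+T$, where $q$ is the selected quantity and $M$ is its maximum over all rows. Since $M\ge q$, the rule already gives $q\ge T$, which is the required bound.

The second half is the decrease of the error in one iteration. In \cite{GMIRK,HWD}, the new squared error is expanded as a quadratic in the inertial parameter, whose value is then substituted. We obtain the decrease by taking norms in one vector identity, which covers the initial iteration too. Remarks \ref{rem:compare} and \ref{rem:credit} give a detailed comparison and record what is borrowed.

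\subsection{Notations and preliminaries}
We write $[m]=\{1,\dots,m\}$ and denote the rows of $A$ by $a_1^\top,\dots,a_m^\top$. As in \cite{GMIRK}, $m\ge2$ and the rows are pairwise linearly independent. Put $u_i=a_i/\nm{a_i}$ and
\[
\gamma_1=\max_{i}\sum_{l\ne i}\nmsq{a_l},\qquad
\gamma_2=\max_{i\ne j}\sum_{l\ne i,j}\nmsq{a_l},\qquad
\delta_{\min}=\min_{i\ne j}|\inn{u_i,u_j}|.
\]
The symbols $\|A\|_F$, $A^\dagger$, and $\sigma_{\min}(A)$ stand for the Frobenius norm, the pseudoinverse, and the least positive singular value of $A$. By the singular value decomposition,
\begin{equation}\label{svd}
\nm{Az}\ge\sigma_{\min}(A)\nm{z}\qquad\text{for all } z\in\Range(A^\top)=\Range(A^\dagger).
\end{equation}
For an initial point $x^{(0)}$, the nearest solution of \eqref{system} is $x^\star=A^\dagger b+(I-A^\dagger A)x^{(0)}$. The orthogonal projection onto $H_i=\{x:\inn{a_i,x}=b_i\}$ is
\[
P_i(x)=x-\frac{\inn{a_i,x}-b_i}{\nmsq{a_i}}\,a_i=x-\inn{u_i,x-x^\star}u_i .
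\]

\subsection{Organization}
Section 2 recalls the method, proves the convergence theorem, and describes the geometry of the proof. Section 3 contains closing comments.

\section{The greedy multi-step inertial randomized Kaczmarz method}

Algorithm \ref{alg} below is \cite[Algorithm 1]{GMIRK}, with the threshold parameter substituted into the definition of the index set. That parameter is undefined at a solution, so a run ends if it reaches one.

\begin{algo}[GMIRK]\label{alg}
Let $x^{(0)}\in\R^n$, $\Gamma_0=\|A\|_F^2$, $\Gamma_1=\gamma_1$, and $\Gamma_k=\gamma_2$ for $k\ge2$. For $k=0,1,\dots$, as long as $r^{(k)}:=Ax^{(k)}-b\ne0$, do the following.
\begin{enumerate}
\item[1:] With $q_i^{(k)}=|r_i^{(k)}|^2/\nmsq{a_i}$, draw $i_k$ from any probability distribution on
\begin{equation}\label{rule}
\Ik=\Big\{i\in[m]\ :\ 2q_i^{(k)}\ge\max_{j\in[m]}q_j^{(k)}+\frac{\nmsq{r^{(k)}}}{\Gamma_k}\Big\}.
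\end{equation}
\item[2:] If $k=0$, put $w^{(0)}=x^{(0)}$. Otherwise put $w^{(k)}=x^{(k)}+\beta_ka_{i_{k-1}}$, where
\[
\beta_k=\frac{\inn{a_{i_k},a_{i_{k-1}}}\,r^{(k)}_{i_k}}
{\nmsq{a_{i_k}}\nmsq{a_{i_{k-1}}}-\inn{a_{i_k},a_{i_{k-1}}}^2}.
\]
\item[3:] Put $x^{(k+1)}=P_{i_k}(w^{(k)})$.
\end{enumerate}
\end{algo}

Let $e^{(k)}=x^{(k)}-x^\star$, so that $r^{(k)}=Ae^{(k)}$ and $q_i^{(k)}=\inn{u_i,e^{(k)}}^2$. Our only lemma expresses $w^{(k)}-x^\star$ in two ways.

\begin{lemma}\label{lem}
Suppose that iteration $k\ge0$ has been carried out. Let $u=u_{i_k}$ and $v=u_{i_{k-1}}$, with $v=0$ if $k=0$. Set $c=\inn{u,v}$ and $t=\inn{u,e^{(k)}}/(1-c^2)$. Then
\begin{equation}\label{key}
e^{(k)}+ct\,v=e^{(k+1)}+t\,u,\qquad e^{(k)}\perp v,\qquad e^{(k+1)}\perp u.
\end{equation}
\end{lemma}

\begin{proof}
Step 3 puts each new iterate on the hyperplane just selected, which also contains $x^\star$. This gives both orthogonality relations. For $k\ge1$ the formula in Step 2 reads $\beta_k=ct/\nm{a_{i_{k-1}}}$, so $w^{(k)}-x^\star=e^{(k)}+ct\,v$; the latter also holds for $k=0$. The inner product of this vector with $u$ is $(1-c^2)t+c^2t=t$. Hence Step 3 subtracts $t\,u$ from it.
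\end{proof}

We pause to check that the method is well defined. As in \cite{GMIRK}, this is a statement separate from the convergence theorem, and our proof of the theorem will not use it. For $k\ge1$, the inner product of \eqref{key} with $v$ shows that $e^{(k+1)}$ is orthogonal to $v$ as well as to $u$. Now suppose that a run has reached $x^{(k)}$, with consecutive indices distinct so far, and that $r^{(k)}\neq0$. Then $r^{(k)}$ vanishes at the last $\min\{k,2\}$ selected indices, and so
\[
0<\nmsq{r^{(k)}}=\sum_{i:\,r_i^{(k)}\ne0}\nmsq{a_i}\,q_i^{(k)}\le\Gamma_k\max_jq_j^{(k)}.
\]
Thus $\Gamma_k>0$, and $\Ik$ contains every maximizer of $q^{(k)}_j$. Each index in $\Ik$ has a nonzero residual. For $k\ge1$ this forces $i_k\ne i_{k-1}$, so the denominator of $\beta_k$ is positive. Hence iteration $k$ can be carried out.

\subsection{Convergence analysis}
We now prove the theorem of Su, Han, Zeng, and Xie.

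\begin{theorem}[{\cite[Theorem 2.4]{GMIRK}}]\label{thm}
Let $x^{(0)}\in\R^n$ be arbitrary, let $x^\star=A^\dagger b+(I-A^\dagger A)x^{(0)}$, and put
\[
\rho_0=1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad
\rho_1=1-\frac{\sigma_{\min}^2(A)}{(1-\delta_{\min}^2)\gamma_1},\qquad
\rho_2=1-\frac{\sigma_{\min}^2(A)}{(1-\delta_{\min}^2)\gamma_2}.
\]
In every run of Algorithm \ref{alg}, the iterates obey $\nmsq{x^{(1)}-x^\star}\le\rho_0\nmsq{x^{(0)}-x^\star}$ and
\[
\nmsq{x^{(k)}-x^\star}\le\rho_2^{k-2}\rho_1\rho_0\,\nmsq{x^{(0)}-x^\star},\qquad k\ge2 .
\]
\end{theorem}

\begin{proof}
Consider any iteration $k$ of the run. Since $i_k\in\Ik$ and $\max_jq_j^{(k)}\ge q_{i_k}^{(k)}$, cancelling $q_{i_k}^{(k)}$ in \eqref{rule} gives
\begin{equation}\label{cancel}
q_{i_k}^{(k)}\ge\frac{\nmsq{Ae^{(k)}}}{\Gamma_k}\ge\frac{\sigma_{\min}^2(A)}{\Gamma_k}\nmsq{e^{(k)}}.
\end{equation}
The second inequality is \eqref{svd}. It applies because $e^{(0)}=A^\dagger r^{(0)}\in\Range(A^\top)$ and the algorithm adds only multiples of the $a_i$. Taking squared norms in \eqref{key}, we get $\nmsq{e^{(k)}}+c^2t^2=\nmsq{e^{(k+1)}}+t^2$. Therefore
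\begin{equation}\label{drop}
\nmsq{e^{(k)}}-\nmsq{e^{(k+1)}}=(1-c^2)t^2=\frac{q_{i_k}^{(k)}}{1-c^2}
\ge\frac{\sigma_{\min}^2(A)}{(1-c^2)\Gamma_k}\nmsq{e^{(k)}}.
\end{equation}
Here $c=0$ if $k=0$, and $|c|\ge\delta_{\min}$ if $k\ge1$. Hence $0\le\nmsq{e^{(k+1)}}/\nmsq{e^{(k)}}\le\rho_{\min\{k,2\}}$, and multiplying these inequalities proves the theorem.
\end{proof}

\begin{remark}\label{rem:compare}
We know of two earlier routes to Theorem \ref{thm}. One is the proof in \cite{GMIRK}. The other starts from Wang et al.\ \cite[Theorem 2]{WLBL}, who obtained the same three factors for oblique projections when $i_k$ maximizes $q_i^{(k)}$. Their argument extends to all of $\Ik$ by the observation in \cite{GRK}. It applies to GMIRK once the inertial and oblique updates have been identified, as in \cite[Section 2.2]{GMIRK}. The table lists the steps that each route uses to derive the rate.
\begin{center}
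\small
\begin{tabular}{|l|c|c|c|}
\hline
Step & \cite{GMIRK} & via \cite{WLBL} & here\\
\hline
The residual at $i_{k-2}$ vanishes & yes & yes & no\\
Weighted averages for $k=0$, $k=1$, and $k\ge2$ & yes & yes & no\\
Expansion of a quadratic in $\beta_k$ & yes & no & no\\
Equivalence with the oblique projection & no & yes & no\\
Orthogonality and length of the oblique step & no & yes & no\\
\hline
\end{tabular}
\end{center}
All three routes use \eqref{svd} and the Pythagorean theorem. The first two steps of the table survive here only in the separate check that $\Ik\ne\emptyset$, which condenses \cite[Lemmas 2.2 and 2.3]{GMIRK}. Indeed, the derivation of \eqref{drop} never uses the value of $\Gamma_k$. It is valid for arbitrary positive numbers $\Gamma_k$, at every iteration that is carried out.
\end{remark}

\begin{remark}\label{rem:credit}
The exact decrease in \eqref{drop} is known; see \cite[Remark 1]{LWBL} and \cite[Lemma 4.2]{HWD}. The equality in \eqref{key} rearranges an implementation formula of He, Wang, and Dong \cite[(45)]{HWD}. They also apply the Pythagorean theorem to both substeps \cite[(46), (48)]{HWD}, as does \cite{GMIRK}, before expanding in the inertial parameter. What we add is the use of the form \eqref{key} to avoid that expansion, and the cancellation in \eqref{cancel}. The analyses in \cite{BW,GRK,GMIRK,WLBL} all bound the selected residual through a weighted average.
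\end{remark}

\begin{remark}
Theorem \ref{thm} concerns the iterates that the algorithm generates. One may wish to continue a finished run by $x^{(k)}=x^\star$. If $A$ has rank at least $3$, the bounds remain true, because $\rho_0\ge\rho_1\ge\rho_2\ge0$. To see the last inequality, take a unit vector $z\in\Range(A^\top)$ orthogonal to $a_1$ and $a_2$. For $i\ge3$, Bessel's inequality gives $\inn{u_i,z}^2\le1-\inn{u_i,u_1}^2\le1-\delta_{\min}^2$, whence $\sigma_{\min}^2(A)\le\nmsq{Az}\le(1-\delta_{\min}^2)\gamma_2$.

If $A$ has rank $2$, every run ends within two iterations, since $e^{(2)}\in\Range(A^\top)$ is orthogonal to two independent rows. In this case the bound cannot in general be read beyond the end of the run. For example, the rows $(5,0)$, $(3,4)$, $(3,-4)$ give $\rho_0=43/75$, $\rho_1=11/36$, and $\rho_2=-7/18$.
\end{remark}

\subsection{A geometric interpretation}
Relation \eqref{key} describes two right triangles that share the hypotenuse from $x^\star$ to $w^{(k)}$. Their right angles are at $x^{(k)}$ and at $x^{(k+1)}$. The extrapolation is a leg of the first triangle. It has length $|ct|$ and raises the squared error by $c^2t^2$. The projection is a leg of the second triangle. It has length $|t|$ and lowers the squared error by $t^2$. The choice of $\beta_k$ thus makes the first leg $|c|$ times as long as the second, and the net gain is $(1-c^2)t^2$.

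\section{Concluding remarks}

We have derived the convergence theorem for GMIRK from the identity \eqref{key} and the cancellation \eqref{cancel}. The cancellation does not depend on the update. It applies equally to a relaxed rule $q\ge\theta M+(1-\theta)T$ with $0\le\theta<1$, where $M\ge q$ again gives $q\ge T$. For greedy rules of this type, information about vanishing residuals is needed only to ensure that some row passes the test.

\end{document}
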